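# A Single Test for Token Game Safe Pareto Improvements with Money Burning or Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe Pareto improvement (SPI) can be obtained by replacing a game with a strategically equivalent token game whose payoffs are Pareto better, outcome by outcome. Sauerberg and Oesterheld characterized when finite games admit such SPIs: for two players if utility can be burned, and for any number of players if it can be transferred. We give a shorter proof of both characterizations. In both settings, existence can be tested one player at a time, by a condition involving a single real number. One formula constructs an SPI whenever there is one. The test also applies to money burning with more than two players.

## 1 Introduction

Players who disagree about how a game will go may still agree on a change to it. Suppose the change preserves the game's strategic structure, lowers no payoff, and raises at least one. If equivalent games are played alike, nobody can lose from it. This is a safe Pareto improvement (Oesterheld and Conitzer 2022). One way to implement it is a token game, in which the players announce symbolic actions after committing to what they will do for each profile of announcements.

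Table 1 gives an example. The token game moves each of Player 1's payoffs halfway to 8 and leaves Player 2's alone. Every token payoff has a total between 0 and 9, so the players can realize it by randomizing in the original game and making a transfer.

| | L | R | | | TL | TR |
|---|---|---|---|---|---|---|
| **L** | 8, 1 | 0, 0 | | **TL** | 8, 1 | 4, 0 |
| **R** | 0, 0 | 2, 3 | | **TR** | 4, 0 | 5, 3 |

*Table 1: A coordination game (left) and a token game with payments that is an SPI on it (right).*

The number 8 works for three reasons. Wherever Player 1 cannot gain without hurting Player 2, her payoff is 8. All her payoffs lie on one side of 8. And they do not all equal 8. We call such a number a *pivot*. With money burning or payments, a token game SPI exists exactly when some player has one.

**Contributions.** We reprove, at full strength, the characterizations in Theorems 1 and 3 of Sauerberg and Oesterheld (2026b). All games are finite. We do not revisit that paper's optimization or outside-bettor results.

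**The pivot test (Section 3).** We prove the test for both forms of commitment and any number of players (Lemma 2). If Player $i$ has pivot $c$, the SPI raises her payoff $v_i$ by $\varepsilon|v_i-c|$ and changes nothing else.

**Money burning (Section 4).** The two-player characterization (Theorem 1) follows from the test and one convex combination.

**Payments (Section 5).** The $n$-player characterization (Theorem 2) is the test applied to a half-space.

### 1.1 Related Work

SPIs are due to Oesterheld and Conitzer (2022). Sauerberg and Oesterheld (2026a) studied the token games used here, without burning or payments. Their Lemma 4.2 translates token SPIs into affine maps on payoffs, and our Lemma 1 is the same translation. Their Theorem 4.3 characterizes existence for two players. One of its cases already asks whether a single coordinate of a payoff can be raised.

The closest work, and the only earlier proof of our two theorems that we know of, is Sauerberg and Oesterheld (2026b). We keep two ideas used there: a payoff that cannot be improved is a fixed point of the affine map, and a player can gain by a small move toward her maximum or away from her minimum.

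Their money burning proof constructs two maps and checks feasibility separately for each, in one instance by distinguishing interior from boundary points. It then excludes four configurations of Pareto-optimal payoffs. Their payments proof starts afresh, with three maps and three nonexistence cases.

The simplification here comes from asking where *one given player* cannot gain, rather than where nobody can. This gives an exact criterion before any geometry is used. One formula replaces the five maps, and its feasibility is checked once. The seven nonexistence cases are replaced by writing a player's gain as $k(v_i-c)$, followed in the two-player theorem by one maximum-or-minimum alternative.

Lemma 3 is a familiar property of planar convex sets, and we claim no novelty for it. See Che et al. (2024) for related differences between Pareto frontiers with two agents and with more.

## 2 Preliminaries

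### 2.1 Games and payoffs

A game $G=(A,\mathbf u)$ has outcomes $A=A_1\times\dots\times A_n$, with each $A_i$ finite and nonempty, and utilities $\mathbf u:A\to\mathbb R^n$. A subgame restricts each $A_i$ to a nonempty subset. The expected payoffs of correlated strategy profiles form the convex hull $\mathbf u(\Delta(A))$ of $\mathbf u(A)$.

We write $w\succeq v$ if $w_i\ge v_i$ for all $i$, and $w\succ v$ if also $w\ne v$. A point $v\in F$ is *Pareto optimal* in $F$ if no $w\in F$ has $w\succ v$. Social welfare is $\mathrm{SW}(v)=\sum_i v_i$, and $e_i$ is the $i$th unit vector.

An *isomorphism* $\phi$ from $(A,\mathbf u)$ to $(A',\mathbf u')$ consists of bijections $A_i\to A_i'$ such that $u_i'(\phi(a))=m_iu_i(a)+b_i$ for all $a$ and $i$, for some constants $m_i>0$ and $b_i$.

### 2.2 Safe Pareto improvements

The definitions follow Sauerberg and Oesterheld (2026b). Fix any *reduction function* $\mathtt{Red}$, such as iterated elimination of strictly dominated actions. This means that $\mathtt{Red}$ sends each game to a subgame, is idempotent, and has the property that every isomorphism from $G$ to $G'$ restricts to one from $\mathtt{Red}(G)$ to $\mathtt{Red}(G')$. Write
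$$\bar G=\mathtt{Red}(G)=(\bar A,\mathbf u),\qquad V=\mathbf u(\bar A).$$

**Definition 2.1.** A game $G'=(A',\mathbf u')$ is an *isomorphism SPI* on $G$ if some isomorphism $\phi$ from $\bar G$ to $\mathtt{Red}(G')$ has $\mathbf u'(\phi(a))\succeq\mathbf u(a)$ for all $a\in\bar A$, with $\succ$ for some $a$. It is a *simple SPI* if $t\succeq v$ for every payoff $t$ of $\mathtt{Red}(G')$ and every $v\in V$, with $\succ$ for some pair.

**Definition 2.2.** A *token game with money burning* on $G$ is a game whose payoffs lie in
$$F^{\mathrm{MB}}=\{x: y\succeq x\text{ for some }y\in\mathbf u(\Delta(A))\}.$$
A *token game with payments* is a game whose payoffs have social welfare between $\min_{a\in A}\mathrm{SW}(\mathbf u(a))$ and $W=\max_{a\in A}\mathrm{SW}(\mathbf u(a))$. For these games we put
$$F^{\mathrm{pay}}=\{x:\mathrm{SW}(x)\le W\}.$$

Let $F$ be whichever of these sets matches the form of commitment under discussion. It contains $V$ and is *downward closed*: if $w\in F$ and $w\succeq x$, then $x\in F$.

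Call a map $\psi:V\to F$ *valid* if it has the form $\psi_i(v)=m_iv_i+b_i$ with every $m_i>0$, and $\psi(v)\succeq v$ for all $v\in V$, with $\succ$ for some $v$.

**Lemma 1.** *Under either form of commitment, $G$ has a token game isomorphism SPI if and only if there is a valid map.*

*Proof.* *Only If:* The constants $m_i,b_i$ of the isomorphism define $\psi$. Its values are token payoffs, so they lie in $F$.

*If:* The game $\mathcal T=(\bar A,\psi\circ\mathbf u)$ is a token game of the required kind. (With payments, the lower bound on welfare holds because $\psi(v)\succeq v$.) The identity on actions is an isomorphism from $\bar G$ to $\mathcal T$, and hence from $\mathtt{Red}(\bar G)=\bar G$ to $\mathtt{Red}(\mathcal T)$. Validity gives the inequalities in Definition 2.1. ∎

## 3 Token Game SPIs One Player at a Time

Player $i$ is *blocked* at $v\in F$ if no $w\in F$ has $w\succeq v$ and $w_i>v_i$. In particular, every player is blocked at a Pareto-optimal point.

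**Definition 3.1.** A real number $c$ is a *pivot* for Player $i$ if:

- **(P1)** $v_i=c$ for every $v\in V$ at which Player $i$ is blocked;
- **(P2)** $v_i\le c$ for all $v\in V$, or $v_i\ge c$ for all $v\in V$;
- **(P3)** $v_i\ne c$ for some $v\in V$.

A pivot need not be one of the player's payoffs. If she is blocked nowhere in $V$, any sufficiently large number is a pivot.

**Lemma 2 (Pivot test).** *Under either form of commitment, and for any number of players, $G$ has a token game isomorphism SPI if and only if some player has a pivot.*

*Proof.* By Lemma 1, it suffices to decide when a valid map exists.

*If:* Let $c$ be a pivot for Player $i$. For $0<\varepsilon<1$, put
$$\psi(v)=v+\varepsilon\,|v_i-c|\,e_i .$$
By (P2), $\psi_i$ is affine on $V$, with slope $1-\varepsilon$ or $1+\varepsilon$. We have $\psi(v)\succeq v$, and by (P3) some $v$ moves. If $v$ moves, then (P1) gives a $w\in F$ with $w\succeq v$ and $w_i>v_i$. For all small $\varepsilon$ we then have $w\succeq\psi(v)$, so $\psi(v)\in F$. Since $V$ is finite, one $\varepsilon$ works for every $v$.

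*Only If:* Take a valid $\psi$ and a player $i$ who strictly gains somewhere. If she is blocked nowhere in $V$, she has a pivot. Otherwise, consider her gain $\psi_i(v)-v_i$, an affine function of $v_i$. It is zero wherever she is blocked, because $\psi(v)\in F$ and $\psi(v)\succeq v$. As it is also positive somewhere, it is not constant, so
$$\psi_i(v)-v_i=k(v_i-c)\qquad\text{for some }k\ne0\text{ and }c\in\mathbb R.$$
This gain is zero at blocked points, nonnegative on $V$, and positive somewhere on $V$. These three facts give (P1), (P2) and (P3), respectively. ∎

It remains to see where a player can be blocked under each form of commitment.

## 4 Token Game SPIs with Money Burning

In this section $n=2$ and $F=F^{\mathrm{MB}}$, which is convex. We write $j$ for the player other than $i$. Let $M_i=\max_{a\in A}u_i(a)$, so that $x_i\le M_i$ for all $x\in F$.

In the coordination game of Table 1, both $(8,1)$ and $(2,3)$ are Pareto optimal in $F$. Each player is therefore blocked at two different payoff levels, and money burning gives no SPI. In general, there is only one other way to be blocked.

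**Lemma 3.** *In a two-player game with money burning, if Player $i$ is blocked at $v\in F$, then $v$ is Pareto optimal in $F$ or $v_i=M_i$.*

*Proof.* Suppose that $w\succ v$ for some $w\in F$. Since Player $i$ is blocked, $w_i=v_i$, and so $w_j>v_j$. Take $p\in\mathbf u(A)$ with $p_i=M_i$. For small $\delta>0$, the point $x=(1-\delta)w+\delta p\in F$ satisfies
$$x_j>v_j,\qquad x_i=v_i+\delta(M_i-v_i)\ge v_i .$$
Since Player $i$ is blocked, $x_i=v_i$. Hence $v_i=M_i$. ∎

**Theorem 1** (Sauerberg and Oesterheld 2026b, Theorem 1). *A two-player game $G$ has a token game isomorphism SPI with money burning exactly when one of the following holds.*

- *(a) No point of $V$ is Pareto optimal in $F^{\mathrm{MB}}$.*
- *(b) Exactly one point $v^*$ of $V$ is Pareto optimal in $F^{\mathrm{MB}}$, and some player $i$ has $v_i\le v_i^*$ for all $v\in V$, with strict inequality for some $v$.*

*Proof.* We apply Lemma 2.

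*If:* Under (a), take any $v\in V$, some $w\in F$ with $w\succ v$, and a player $i$ with $w_i>v_i$. Then $c=M_i$ is a pivot for her: Lemma 3 gives (P1), the definition of $M_i$ gives (P2), and $v_i<w_i\le M_i$ gives (P3).

Under (b), $c=v_i^*$ satisfies (P2) and (P3) by assumption. If Player $i$ is blocked at $v\in V$, then Lemma 3 gives $v=v^*$ or $v_i=M_i\ge c$. Since $v_i\le c$, either way $v_i=c$, which is (P1).

*Only If:* Let $c$ be a pivot for Player $i$. Suppose (a) fails, and let $v^*\in V$ be Pareto optimal. By (P1), every Pareto-optimal point of $V$ has $i$th coordinate $c$. Two points of the plane that share a coordinate are comparable under $\succeq$, so $v^*$ is the only such point.

If $v_i\le c=v_i^*$ throughout $V$, then (P3) gives (b) for Player $i$. Otherwise $v_i\ge v_i^*$ throughout $V$, by (P2). Pareto optimality of $v^*$ then forces $v_j<v_j^*$ for every $v\in V\setminus\{v^*\}$. This set is nonempty by (P3), so (b) holds for Player $j$. ∎

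With more players, Lemma 2 still characterizes existence, but Lemma 3 can fail. Suppose a game's payoff vectors are $(1,0,1)$, $(0,1,1)$ and $v=(0,1,0)$. Then $x_1+x_2\le1$ on $F^{\mathrm{MB}}$, so Player 1 is blocked at $v$. Yet $v$ is not Pareto optimal, and $v_1<M_1$.

## 5 Token Game SPIs with Payments

Now $n$ is arbitrary and $F=F^{\mathrm{pay}}$. Let $V^*=\{v\in V:\mathrm{SW}(v)=W\}$ be the set of payoffs of the reduced game that maximize welfare in $G$. In Table 1, $V^*=\{(8,1)\}$, and the token game is the construction of Lemma 2 with $i=1$, $c=8$ and $\varepsilon=1/2$.

**Theorem 2** (Sauerberg and Oesterheld 2026b, Theorem 3). *A game $G$ has a token game SPI with payments exactly when $V^*$ is empty or there is a player $i$ such that:*

1. *all points of $V^*$ have the same $i$th coordinate $v_i^*$;*
2. *$v_i^*$ is the largest or the smallest $i$th coordinate in $V$;*
3. *some point of $V$ has a different $i$th coordinate.*

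*This holds whether or not simple SPIs are counted alongside isomorphism SPIs.*

*Proof.* A simple SPI supplies a $t\in F$ with $t\succeq v$ for all $v\in V$ and $t\succ v$ for some $v$. The map $v\mapsto(v+t)/2$ is then valid. By Lemma 1, we need only consider isomorphism SPIs.

In the half-space $F$, any given player is blocked at $v$ exactly when $\mathrm{SW}(v)=W$. If $V^*$ is empty, every player therefore has a pivot. If $V^*$ is nonempty, (P1)–(P3) are conditions 1–3 with $c=v_i^*$. Lemma 2 completes the proof. ∎

## References

Che, Y.-K.; Kim, J.; Kojima, F.; and Ryan, C. T. 2024. "Near" Weighted Utilitarian Characterizations of Pareto Optima. *Econometrica*, 92(1). arXiv:2008.10819.

Oesterheld, C.; and Conitzer, V. 2022. Safe Pareto Improvements for Delegated Game Playing. *Autonomous Agents and Multi-Agent Systems*, 36(2): 46.

Sauerberg, N.; and Oesterheld, C. 2026a. Promises Made, Promises Kept: Safe Pareto Improvements via Ex Post Verifiable Commitments. In *Proceedings of the AAAI Conference on Artificial Intelligence*. arXiv:2505.00783.

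Sauerberg, N.; and Oesterheld, C. 2026b. Expanding and Evaluating the Applicability of Safe Pareto Improvements. arXiv:2611.23614.
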